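# Asymptotically Sharp Rate Exponents for Decoupled Multi-Category Classification under a Noise Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-category method is decoupled if the score of each class is trained from the inputs and the indicator of that class alone, and the largest score determines the prediction. One-versus-all and the decoupled formulations of Zhang (2004) are examples. We study the best worst-case rate of such methods, with no restriction on their loss, function class or running time. We assume that there are $K\ge3$ classes, that the Bayes regions belong to a known VC class, and that the largest conditional probability exceeds all others by at least a known margin $\gamma\le1/2$. Let $L=(K-2)/(2K\gamma)$. For every countable VC class we construct a decoupled method with excess error $O((\ln n/n)^{1/(\lceil L\rceil+1)})$. For $L>36$ we show that every decoupled method has worst-case excess error $\Omega(n^{-1/(L-6\sqrt L)})$, even if the Bayes rule tests only one of $\lceil 2L\rceil$ categorical features. The constants depend on $K$, $\gamma$ and the VC dimension. The best exponent attainable on all these classes is therefore $(1+O(\sqrt\gamma))\,2K\gamma/(K-2)$ as $\gamma\to0$. Without decoupling, the rate $\ln n/n$ is attainable for every fixed $\gamma$.

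## 1. Motivation

Zhang (2004) established the consistency of several families of multi-category risk minimization methods. In some of them the $K$ scores are tied together, for example by a sum-to-zero constraint. In others, namely one-versus-all and the decoupled formulations of his Section 4.4.2, training splits into $K$ separate problems. He favors the decoupled formulations for their simplicity, and notes that good rates of convergence would require a finer analysis than his.

We ask how far any such analysis can go. We keep only the feature that defines these methods: the learner for class $c$ sees which examples have label $c$, but does not see how the other examples are labeled. Everything else may be chosen freely.

Our assumptions are the standard ones for fast rates. The Bayes rule comes from a VC class, and the best label leads the others by at least $\gamma$. Empirical error minimization then converges at the rate $1/n$, up to a logarithm (see Massart and Nédélec, 2006, for the binary case). The rate of decoupled methods is instead governed by

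$$L=\frac{1/2-1/K}{\gamma}=\frac{K-2}{2K\gamma}.\tag{1}$$

A class with conditional probability above $1/2$ must be the best, and one with probability below $1/K$ cannot be. Between these values, its own probability does not settle the matter, and $L$ counts the steps of size $\gamma$ across this range. We show that, to first order, each step multiplies the sample size needed for excess error $\varepsilon$ by $1/\varepsilon$. For the worst VC class and $L>36$, the exponent of $1/\varepsilon$ lies between $L-6\sqrt L$ and $L+2$.

Earlier comparisons of one-versus-all with joint training address different questions. Rifkin and Klautau (2004) argue experimentally that well-tuned binary learners suffice. The closest theoretical study is that of Daniely et al. (2012), who compare approximation and estimation errors when the binary classifiers come from a fixed class, mainly halfspaces. Long and Servedio (2013) and Zhang and Agarwal (2020) study failures caused by restricting the scores, and the latter repair such failures by enlarging the score class. Calibration functions (Pires and Szepesvári, 2016) and lower bounds for reductions (Beygelzimer et al., 2009) relate one excess risk to another, but do not determine the sample size that the best learner needs. Künzel et al. (2019) discuss a similar weakness of separate fitting in treatment effect estimation. We know of no published determination of the rate over all decoupled methods.

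The proofs borrow several ideas. Priors with matching moments are a standard tool for lower bounds (Lepski et al., 1999). We also use the tensorization of maximal correlation (Witsenhausen, 1975). Our algorithm tests label frequencies on a hierarchy of simple sets, in the spirit of regularity and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018; Dwork and Tankala, 2025).

Section 2 defines the problem and states the results. Section 3 constructs the decoupled method, and Section 4 proves the lower bound. Section 5 gives rates for two coupled methods for comparison. Section 6 discusses what remains open.

## 2. Decoupled Multi-Category Classification

Throughout, $K\ge3$, $0<\gamma\le1/2$ and $n\ge2$. We write $[M]=\{1,\dots,M\}$. The examples $(X_i,Y_i)$, $i\le n$, are drawn independently from a distribution $P$ on $\mathcal X\times[K]$. Let $\mu$ be its input marginal and $q_c(x)=P(Y=c\mid X=x)$. Write $\mathbf X=(X_1,\dots,X_n)$ and $Z^c=(1[Y_i=c])_{i\le n}$.

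**Definition 1** *A method is decoupled if it predicts*

$$\hat p(x)=\arg\max_{c\in[K]}F_c(x,\mathbf X,Z^c,\omega),$$

*with ties resolved in favor of the smallest label. Here the $F_c$ are arbitrary measurable real functions, and $\omega$ is a shared random variable independent of the data.*

**Remark 2** *Formulation (14) of Zhang (2004), and his formulation (16) with $s(u)=u$, are decoupled when they are minimized class by class over a product of function classes. Each class may choose its loss, kernel and regularization from its own binary data. Dividing all scores by a common positive normalizer does not change the prediction. Tuning a parameter on the multi-category error is a form of coupling, and is not covered.*

Let $\mathcal S$ be a class of measurable subsets of $\mathcal X$ that contains $\emptyset$ and $\mathcal X$ and has finite VC dimension $V$. We take $\mathcal S$ to be countable to avoid questions of measurability.

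**Definition 3** *A distribution belongs to $\mathcal P(\mathcal S,\gamma)$ if $\mathcal X$ has a partition $B_1,\dots,B_K\in\mathcal S$ such that $q_c\ge q_{c'}+\gamma$ almost surely on $B_c$, for all $c'\ne c$.*

The Bayes rule $p_*$ equals $c$ on $B_c$. Let $\ell(p)$ be the classification error of $p$, let $\ell_B=\ell(p_*)$, and let $e(p)=\mu\{p\ne p_*\}$. Then

$$\gamma\,e(p)\le\ell(p)-\ell_B\le e(p).\tag{2}$$

We study the minimax excess error

$$\mathcal R_n(\mathcal S,\gamma)=\inf_{\hat p\ \mathrm{decoupled}}\ \sup_{P\in\mathcal P(\mathcal S,\gamma)}\big(\mathbf E\,\ell(\hat p)-\ell_B\big).$$

The method may depend on $K$, $\gamma$, $n$ and $\mathcal S$.

**Theorem 4** *There is a constant $C$, depending only on $K$ and $\gamma$, such that for every $\mathcal S$ as above,*

$$\mathcal R_n(\mathcal S,\gamma)\le C\left(\frac{V\ln n}{n}\right)^{1/(\lceil L\rceil+1)}.$$

For the lower bound, take $\mathcal X=\mathbb N^d$. Let $\mathcal S_d$ consist of $\emptyset$, $\mathcal X$, the sets $\{x:x_j=v\}$, and their complements. This class has at most $2dN+2$ traces on $N$ points, so its VC dimension is $O(\ln(2d))$. The associated Bayes rules are constant or test a single equality $x_j=v$.

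**Theorem 5** *Let $a\ge2$ be an even integer and $b\ge1$ an integer, with*

$$b(a+2)+3a+2\le L.\tag{3}$$

*There is $c_0>0$, depending only on $a$, $b$ and $\gamma$, such that for all $d\ge2ab$ and all $n$,*

$$\mathcal R_n(\mathcal S_d,\gamma)\ge c_0\,n^{-1/(ab-1)}.$$

For example, when $L\ge16$, no decoupled method improves on $n^{-1/3}$ with eight features. For large $L$ the two exponents agree to first order.

**Corollary 6** *Let $\rho(K,\gamma)$ be the supremum of the $\rho$ such that $\mathcal R_n(\mathcal S,\gamma)=O(n^{-\rho})$ for every countable VC class $\mathcal S$. If $L>36$, then*

$$\frac1{L+2}\le\rho(K,\gamma)\le\frac1{L-6\sqrt L}.$$

*Moreover, $\mathcal R_n(\mathcal S_{\lceil2L\rceil},\gamma)=\Omega(n^{-1/(L-6\sqrt L)})$. Uniformly in $K\ge3$, as $\gamma\to0$,*

$$\rho(K,\gamma)=\big(1+O(\sqrt\gamma)\big)\frac{2K\gamma}{K-2}.$$

**Proof** Let $a$ be the largest even integer not exceeding $\sqrt{L/2}$, and let $b=\lfloor(L+4)/(a+2)\rfloor-3$. Then (3) holds, $b(a+2)>L-4a-4$, and $b\le\sqrt{2L}-2$. Hence

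$$ab-1>L-4\sqrt{2L}-1\ge L-6\sqrt L>0.$$

In particular $b\ge1$, and $2ab\le2L$. Now apply Theorems 4 and 5. The last statement follows from $L\ge1/(6\gamma)$. ■

## 3. A Decoupled Method for VC Classes

The method does not estimate conditional probabilities. Each class looks for simple sets on which its frequency passes a threshold. If a set $S$ passes for class $c'$, then $S\cap B_c$ passes the next threshold for class $c$. The learner for $c$ does not know which sets its competitors selected. It compensates by selecting $r$ times as many sets at each successive threshold.

We use the following form of a classical inequality.

**Lemma 7** *Let $\mathcal A$ be a countable class of events with at most $\Gamma$ traces on any $2N$ points, and let $P_N$ be the empirical measure of $N$ independent draws from $P$. Fix $\zeta,\delta\in(0,1)$. With probability at least $1-2\delta$, all $A\in\mathcal A$ satisfy*

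$$|P_N(A)-P(A)|\le\zeta P(A)+\frac{8\ln(4\Gamma/\delta)}{\zeta N}.$$

**Proof** Put $u=4\ln(4\Gamma/\delta)/N$. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) state that each of $P-P_N\le\sqrt{uP}$ and $P_N-P\le\sqrt{uP_N}$ holds throughout $\mathcal A$ with probability at least $1-\delta$. Together they give $|P_N-P|\le\sqrt{uP}+u\le\zeta P+2u/\zeta$. ■

### 3.1 Construction of the Scores

Let $N=\lceil n/2\rceil$, and let $P_N$ be the empirical measure of the first $N$ examples. Given a test input $x$, let $\nu$ be the empirical measure of the $N$ inputs $X_{N+1},\dots,X_{2N-1},x$. Set

$$m=\lceil L\rceil,\qquad\zeta=\frac{\gamma}{36m},\qquad\theta_k=\frac1K-\frac\gamma3+k(\gamma-3\zeta)\quad(1\le k\le m).$$

All $\theta_k$ lie in $[0,1]$. On $B_c$ we have, almost surely and for all $c'\ne c$,

$$q_c\ge\frac{1+(K-1)\gamma}{K}\ge\theta_1+3\zeta,\qquad q_{c'}\le\frac{1-\gamma}2\le\theta_m-\frac\gamma{12}.\tag{4}$$

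Let $\mathcal S^k$ be the class of intersections of $k$ members of $\mathcal S$. By Sauer's lemma, $\mathcal S^{m+1}$ has at most $(2N+1)^{V(m+1)}$ traces on $2N$ points. When the test input is drawn from $\mu$, Lemma 7 gives an event $\mathcal E$ of probability at least $1-1/n$ on which

$$\max\Big\{|(P_N-P)(X\in Q,Y=c)|,\ |P_N(X\in Q)-\mu(Q)|,\ |\nu(Q)-\mu(Q)|\Big\}\le\zeta\mu(Q)+\tau\tag{5}$$

for all $Q\in\mathcal S^{m+1}$ and all $c$. Here $\tau=C_1V\ln n/n$, and $C_1$ depends only on $K$ and $\gamma$.

For $1\le k\le m$, define

$$J_{c,k}(Q)=P_N(X\in Q,Y=c)-\theta_kP_N(X\in Q),$$

$$\mathcal G_{c,k}=\big\{S\in\mathcal S^k:\ J_{c,k}(S\cap R)\ge-3k\tau\ \text{ for all }R\in\mathcal S^{m+1-k}\big\}.$$

Put $\beta=361m\tau/\gamma$. Theorem 4 is trivial if $\beta>1$, so assume $\beta\le1$ and let $r=\lfloor\beta^{-1/(m+1)}\rfloor$.

Choose $r^k$ members of $\mathcal G_{c,k}$ greedily, with repetition allowed. Each choice covers as much new $\nu$-mass as possible, and ties follow a fixed enumeration. Let $U_{c,k}$ be their union. Then

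$$\nu(S\setminus U_{c,k})\le r^{-k}\qquad\text{for all }S\in\mathcal G_{c,k},\tag{6}$$

since otherwise each of the $r^k$ choices would have added mass greater than $r^{-k}$.

The score of class $c$ is the largest $k$ with $x\in U_{c,k}$, or zero if there is none. It uses the labels only through $Z^c$, so the method is decoupled.

### 3.2 Error Analysis

**Lemma 8** *On $\mathcal E$, the following hold for all $c'\neq c$.*

1. *$B_c\in\mathcal G_{c,1}$.*
2. *If $k<m$ and $S\in\mathcal G_{c',k}$, then $S\cap B_c\in\mathcal G_{c,k+1}$.*
3. *If $S\in\mathcal G_{c',m}$, then $\nu(S\cap B_c)\le\beta$.*

**Proof** Let $Q\in\mathcal S^{m+1}$ be contained in $B_c$. By (4) and (5),

$$J_{c,1}(Q)\ge3\zeta\mu(Q)-2(\zeta\mu(Q)+\tau)\ge-3\tau,$$

which proves the first claim. The margin condition and (5) give

$$J_{c,k+1}(Q)-J_{c',k}(Q)\ge\gamma\mu(Q)-(\gamma-3\zeta)\mu(Q)-3(\zeta\mu(Q)+\tau)=-3\tau.$$

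For the second claim, apply this to $Q=S\cap B_c\cap R$ with $R\in\mathcal S^{m-k}$. Since $B_c\cap R\in\mathcal S^{m+1-k}$, we have $J_{c',k}(Q)\ge-3k\tau$, as required.

For the third claim, take $Q=S\cap B_c$. Then

$$-3m\tau\le J_{c',m}(Q)\le\Big(2\zeta-\frac\gamma{12}\Big)\mu(Q)+2\tau\le-\frac\gamma{36}\mu(Q)+2\tau.$$

Thus $\mu(Q)\le180m\tau/\gamma$, and $\nu(Q)\le2\mu(Q)+\tau\le\beta$. ■

**Proof of Theorem 4** The sets $U_{c,k}$ depend symmetrically on the $N$ independent inputs that define $\nu$. Hence $\mathbf E\,e(\hat p)$ equals the expected $\nu$-mass of the points misclassified by the scores that these sets define.

Assume $\mathcal E$ holds. If a point of $B_c$ is misclassified, some $c'\ne c$ has a score $k$ there that is at least the score of $c$. Fix $c$, $c'$ and $k$.

- If $k=0$, the point lies in $B_c\setminus U_{c,1}$. This set has mass at most $1/r$, by Lemma 8 and (6).
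- If $0<k<m$, it lies in $(U_{c',k}\cap B_c)\setminus U_{c,k+1}$. For the same reasons, this set has mass at most $r^k\cdot r^{-k-1}=1/r$.
- If $k=m$, it lies in $U_{c',m}\cap B_c$, which has mass at most $r^m\beta$.

Therefore

$$\mathbf E\,e(\hat p)\le K^2\Big(\frac mr+r^m\beta\Big)+\frac1n\le K^2(2m+1)\beta^{1/(m+1)}+\frac1n.$$

The theorem follows from (2). ■

## 4. A Lower Bound for All Decoupled Methods

We construct a sequence of problems in which classes 1 and 2 take turns overtaking each other at a test point $z$. Whenever the method is correct, the score at $z$ must increase. The sequence eventually returns to the label distribution from which it started, so the method cannot always be correct.

To obtain the sharp exponent, nearly every step must multiply the required sample size by a large factor $M$. At the same time, no single problem may raise the probability of any value of $z$ by more than a factor $O(M)$. Otherwise an error at $z$ would contribute too little to the risk.

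### 4.1 Heights and Steps

Fix $a$ and $b$ as in Theorem 5, and put

$$s=a+2,\qquad H=bs+1,\qquad M=\max\{8b+2,\ \lceil n^{1/(ab-1)}\rceil\}.$$

Inputs are uniform on $\mathcal X_0=[M]^{2ab}$, with any further coordinates held fixed. A *height function* is a map $g:\mathcal X_0\to[-2a-2,\,H+a-1]$. It determines a probability

$$q[g]=\frac1K+\gamma(g+2a+2),$$

which lies in $[1/K,1/2]$ by (3).

A pair $(g,g')$ of height functions is a *step at $z$* if $g'\ge g+1$ on a set $A$ and $g'\le g-1$ off $A$. Here $A$ must be either $\mathcal X_0$ or $\{x:x_j=z_j\}$ for a single coordinate $j$.

Assign $q[g]$ and $q[g']$ to classes 1 and 2, in either order, and divide the remaining probability equally among the other classes. Each of those receives at most $1/K$. A step therefore defines a member of $\mathcal P(\mathcal S_d,\gamma)$, whose Bayes label at $z$ is the class of $g'$.

### 4.2 Random Trees

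**Lemma 9** *Let $\eta=1/(H+s)$. There are finitely supported probability measures $\pi$ on $[-\eta,\eta]\cup\{1\}$ and $\pi'$ on $[-\eta,\eta]$, depending only on $a$ and $b$, with the following properties. Both have mean zero, their first $ab$ moments agree, and $\pi(\{1\})>0$.*

**Proof** Choose distinct points $t_0,\dots,t_{ab}\in[0,\eta]$. Lagrange interpolation gives weights $w_i$ such that $p(1)=\sum_iw_ip(t_i)$ for every polynomial $p$ of degree at most $ab$. The measures

$$\delta_1+\sum_iw_i^-\delta_{t_i}\qquad\text{and}\qquad\sum_iw_i^+\delta_{t_i}$$

have equal moments of orders $0,\dots,ab$, and their first moment is positive. Add the same mass at $-\eta$ to each so that the first moment vanishes, and normalize. ■

Divide the coordinates into $2b$ blocks of length $a$. Order $0$ is the natural order of the blocks, and order $t+1$ is obtained from order $t$ by moving the last block to the front. Thus order $2b$ is order $0$.

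Fix an order. A *node* of level $l$ is a word $v\in([M]^a)^l$. Its *cell* is the set of inputs whose first $l$ blocks spell $v$.

In a random tree, each node other than the root carries an amplitude $\lambda_v$. Each node above the last level carries $a$ uniformly random subsets $R_{v,1},\dots,R_{v,a}$ of $[M]$. All these variables are independent. We use two kinds of tree.

- A *long tree* has last level $2b$. Its amplitudes have law $\pi$ at levels $l\le b$ and law $\pi'$ at the other levels.
- A *short tree* has last level $2b-1$. Its amplitudes have law $\pi$ at levels $l<b$ and law $\pi'$ at the other levels.

Set $g_v=0$ at the last level, and define recursively

$$\psi_v=\lambda_v(s+g_v),\qquad g_v(y,x)=\begin{cases}\psi_{vy}(x)&\text{if }y_j\in R_{v,j}\text{ for all }j\le a,\\0&\text{otherwise.}\end{cases}\tag{7}$$

Here $y$ is the next block and $x$ denotes the later blocks. The function of the tree is $g_v$ at the root.

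In a long tree, a node of level $l$ satisfies $-1\le\psi_v\le1+s\max(0,b+1-l)$. This follows by induction from the last level: a small amplitude gives $|\psi_v|\le\eta(s+H)=1$, and amplitude $1$ occurs only for $l\le b$. The subtrees at level 1 of a long tree are short trees. So in both kinds of tree, all $\psi_v$ and $g_v$ take values in $[-1,H]$.

A tree is *marked at $z$* if it is conditioned on the following event. At every node on the path of $z$, the first case of (7) applies to the next block of $z$, and every amplitude on this path that has law $\pi$ equals $1$. The variables remain independent under this conditioning. For a long tree the event has probability

$$p_0=2^{-2ab}\,\pi(\{1\})^b,$$

which does not depend on $M$ or $n$.

Call $(z,\mathbf X)$ *good* if the $X_i$ are distinct and, in each of the $2b$ orders, every cell of level $b$ contains at most $ab$ sample points, while the level-$b$ cell of $z$ contains none. Let $z$ be uniform and independent of $\mathbf X$. Since $n\le M^{ab-1}$,

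$$\Pr\{(z,\mathbf X)\text{ is not good}\}\le\frac{n^2}{M^{2ab}}+2b\left(\frac{n^{ab+1}}{M^{(ab)^2}}+\frac n{M^{ab}}\right)\le\frac{4b+1}M\le\frac12.\tag{8}$$

**Lemma 10** *Fix a good $(z,\mathbf X)$ and an order. Draw a tree marked at $z$, with function $g$, and then draw independent labels $Z_i\sim\mathrm{Bernoulli}(q[g](X_i))$. The law of $Z$ is the same for long and short trees.*

**Proof** Given the tree, the probability of a label vector is a polynomial in the amplitudes. Its degree in $\lambda_v$ is at most the number of sample points in the cell of $v$. By independence, its expectation is unchanged when the law of one amplitude is replaced by a law with the same moments up to that degree.

Start with a marked long tree. At level $2b$ all degrees are at most one, so these amplitudes may be replaced by their mean, zero. This removes the last level. At level $b$ all degrees are at most $ab$, and the degree at the node of $z$ is zero. So every amplitude at this level may be given the law $\pi'$. The result is a marked short tree. ■

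### 4.3 From a Short Tree to a Long Tree

We now add a whole block of $a$ coordinates using only $a+2$ steps. Fix $z$ and $t\in\{0,\dots,2b-1\}$. *Round $t$* is defined as follows.

Draw a long tree in order $t+1$, marked at $z$, and call its function $g'$. Write inputs as $(y,x)$, where $y$ is the first block in this order, and write $z=(y^*,x^*)$. Let $R_1,\dots,R_a$ be the sets at the root. The subtree function $g=g_{y^*}$, viewed as a function that ignores $y$, is that of a marked short tree in order $t$. Also $\psi_{y^*}=s+g$.

For $0\le i\le a$, let

$$R^i_j=\begin{cases}R_j&j\le i,\\R_j\setminus\{y^*_j\}&j>i,\end{cases}\qquad\chi^i_j(y)=1[y_j\in R^i_j].$$

Define $\phi_i$ by the first applicable line of

$$\phi_i(y,x)=\begin{cases}-1&\text{if }\chi^i_j(y)=0\text{ for some }j\le i,\\H&\text{if }\chi^i_j(y)=1\text{ for some }j>i,\\\psi_{(y_1,\dots,y_i,y^*_{i+1},\dots,y^*_a)}(x)&\text{otherwise,}\end{cases}$$

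and put

$$G_i=\phi_i+2\sum_{j=1}^a\chi^i_j-i-(a+1).$$

**Lemma 11** *The sequence $g,G_0,G_1,\dots,G_a,g'$ consists of height functions, and every consecutive pair is a step at $z$.*

**Proof** The bounds $-1\le\phi_i\le H$ give $-2a-2\le G_i\le H+a-1$.

Since $\phi_0\ge\psi_{y^*}=g+a+2$, we have $G_0\ge g+1$ everywhere. If $y_j\in R_j$ for all $j$, then $G_a=\psi_y-1=g'-1$. Otherwise $g'=0$ and $G_a\le-4$. So the first and last pairs are steps with $A=\mathcal X_0$.

Now consider $(G_{i-1},G_i)$, and let $A=\{y_i=y^*_i\}$. On $A$, the $i$-th indicator changes from $0$ to $1$ and the others are unchanged. The same line defines $\phi_{i-1}$ and $\phi_i$, with the same value. Hence $G_i=G_{i-1}+1$ on $A$.

Off $A$, no indicator changes. If one of the first $i$ indicators is zero, then $\phi_i=-1$. If all of them are one, then $\phi_{i-1}=H$. In both cases $\phi_i\le\phi_{i-1}$, so $G_i\le G_{i-1}-1$. ■

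Assign the functions of the round alternately to classes 1 and 2, starting with class 1. Since $a$ is even, $g'$ also belongs to class 1.

Draw independent uniform variables $\xi_1,\dots,\xi_n$ on $[0,1]$. A function $G$ of class 1 receives the label vector $(1[\xi_i<q[G](X_i)])_i$, and a function of class 2 receives $(1[\xi_i>1-q[G](X_i)])_i$. Because $q[G]\le1/2$, the two label vectors of a step have exactly the joint law of $(Z^1,Z^2)$ under the distribution that the step defines.

### 4.4 The Scores Cannot Always Increase

Fix a decoupled method, and let $\varepsilon$ be the supremum of $\mathbf E\,e(\hat p)$ over $\mathcal P(\mathcal S_d,\gamma)$.

For fixed $(z,\mathbf X,\omega)$, the scores $F_1$ and $F_2$ at $z$ take finitely many values. Add to $F_1$ a positive number smaller than every nonzero difference between these values. Then $\hat p(z)=1$ implies $F_1>F_2$, and $\hat p(z)=2$ implies $F_2>F_1$.

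Each function in a round now has a score, namely the score that its class computes from its label vector. Say that a step *fails* if the later score does not exceed the earlier one. A failure implies that $\hat p(z)$ is not the Bayes label. Let $\Delta=\Delta(z,\mathbf X,\omega)$ be the sum of the conditional failure probabilities of all $2bs$ steps in the $2b$ rounds.

**Lemma 12** *If $z$ is uniform and independent of $(\mathbf X,\omega)$, then $\mathbf E\Delta\le2bsM\varepsilon/p_0$.*

**Proof** Fix a round. Let $W_i$ consist of the sets $R^i_1,\dots,R^i_a$ and of the amplitudes and subtrees at the nodes $(w,y^*_{i+1},\dots,y^*_a)$, indexed only by $w\in[M]^i$. The first step is determined by $W_0$ and the last by $W_a$. The step $(G_{i-1},G_i)$ is determined by $(W_i,y^*_i)$.

Let $Q_i$ be the law under which the sets are uniform, the amplitudes and subtrees are unconditioned, and all are independent. It does not depend on $z$. Given $z$, the law of $W_i$ is $Q_i$ conditioned on two requirements:

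- the $j$-th set contains $y^*_j$ if $j\le i$, and omits it if $j>i$;
- at $w=(y^*_1,\dots,y^*_i)$, the amplitude is $1$ and the subtree is marked at $x^*$.

Together these have $Q_i$-probability $p_0$. Hence $\Pr(W_i=W\mid z)\le Q_i(W)/p_0$.

Consider the step $(G_{i-1},G_i)$. For each attainable value $(W,v)$ of $(W_i,y_i^*)$, let $\varepsilon_{W,v}(z)$ be the probability that the method misses the Bayes label at $z$ when trained on the corresponding distribution. The average of this function over $z$ is at most $\varepsilon$. The failure probability of the step is therefore at most

$$\sum_{(W,v)}\frac{Q_i(W)}{p_0}\sum_z\mu(z)\,\varepsilon_{W,v}(z)\le\frac{M\varepsilon}{p_0}.$$

The same argument without $v$ applies to the first and last steps. Summing over all steps proves the claim. ■

The next lemma needs more than the fact that the rounds close up, since a stationary sequence can increase with probability close to one. We also use the fact that after $b$ rounds, the original tree has been pushed into a cell that contains no data.

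**Lemma 13** *If $(z,\mathbf X)$ is good, then $\Delta\ge\gamma/(36b^2)$ for every $\omega$.*

**Proof** Condition on $(z,\mathbf X,\omega)$, and assume $\Delta\le1/2$. By Lemma 10, the last label vector of each round has the same law as the first label vector of the next. This also holds from round $2b-1$ to round $0$.

*Thresholding the scores.* Let $\theta$ be a median of the first score of round $0$. Associate with each score the indicator that it exceeds $\theta$.

The first score is at least $\theta$ with probability at least $1/2$. Going forward around the cycle shows that every indicator has mean at least $1/2-\Delta$. The last score exceeds $\theta$ with probability at most $1/2$. Going backward shows that every indicator has mean at most $1/2+\Delta$. So every indicator has variance at least $1/4-\Delta^2$.

An indicator can change from $1$ to $0$ only at a failed step. The changes of the means sum to zero around the cycle, so upward and downward changes have the same total probability. Consequently

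$$\sum_{\text{steps}}\Pr(\text{the indicator changes})\le2\Delta.\tag{9}$$

*Removing the label noise.* In round $t$, let $Z$, $\tilde Z$ and $Z'$ be the label vectors of $g$, $G_0$ and $g'$, and let $I$, $\tilde I$ and $I'$ be their indicators. Let $\mathcal T$ denote the long tree of the round.

Given $\mathcal T$, the pairs $(Z_i,\tilde Z_i)$ are independent. Each is a pair of mutually exclusive Bernoulli variables whose means $q,\tilde q$ satisfy $q+\tilde q\le1-\gamma$. Their correlation $\kappa_i$ therefore satisfies

$$1-\kappa_i^2=\frac{1-q-\tilde q}{(1-q)(1-\tilde q)}\ge\gamma.$$

Expand $I$ and $\tilde I$ in products of the standardized $Z_i$ and $\tilde Z_i$, respectively. Products over different index sets are orthogonal, and products over the same nonempty set have inner product $\prod\kappa_i$. By the Cauchy–Schwarz inequality, the conditional covariance of $I$ and $\tilde I$ is at most $\sqrt{1-\gamma}$ times the product of their conditional standard deviations. It follows that

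$$\mathbf E[(I-\tilde I)^2\mid\mathcal T]\ge\gamma\operatorname{Var}(I\mid\mathcal T).$$

Writing $\|\cdot\|$ for the $L^2$ norm, we obtain from (9)

$$\|I-\mathbf E[I\mid\mathcal T]\|\le\sqrt{2\Delta/\gamma},\qquad\|I'-I\|\le\sqrt{2\Delta}.\tag{10}$$

*Localizing the indicator.* For $0\le t\le b$, let $C_t$ be the level-$t$ cell of $z$ in order $t$. Let $d_t$ be the $L^2$ distance from the first indicator of round $t$ to the space of functions of $(Z_i:X_i\in C_t)$. Since $C_0=\mathcal X_0$ and $C_b$ contains no sample point,

$$d_0=0,\qquad d_b^2\ge\tfrac14-\Delta^2.\tag{11}$$

Fix $t<b$. Let $f$ be a function of $(Z_i:X_i\in C_t)$ with $\|I-f\|=d_t$, and put $\bar f=\mathbf E[f\mid\mathcal T]$. Conditional expectation is a contraction, so (10) gives

$$\|I'-\bar f\|\le\sqrt{2\Delta}+\sqrt{2\Delta/\gamma}+d_t\le d_t+\sqrt{8\Delta/\gamma}.$$

Let $\sigma$ be the function of the subtree of $\mathcal T$ at the level-$(t+1)$ node of $z$. Because the tree is marked, $g=ts+\sigma$ on $C_t$. So $\bar f$ is determined by $\sigma$.

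Likewise $g'=(t+1)s+\sigma$ on $C_{t+1}$, and off $C_{t+1}$ the function $g'$ involves no variable of this subtree. Thus $\sigma$ and the labels of $Z'$ inside $C_{t+1}$ are jointly independent of the labels of $Z'$ outside it. Hence $\mathbf E[\bar f\mid Z']$ depends only on the labels inside $C_{t+1}$.

Since $I'$ is a function of $Z'$, we have $\|I'-\mathbf E[\bar f\mid Z']\|\le\|I'-\bar f\|$. Moreover, $Z'$ has the law of the first label vector of round $t+1$, and both are scored by $F_1$. We conclude that

$$d_{t+1}\le d_t+\sqrt{8\Delta/\gamma}.$$

With (11), this yields $1/4\le\Delta^2+8b^2\Delta/\gamma\le9b^2\Delta/\gamma$. ■

**Proof of Theorem 5** By (8) and Lemma 13, $\mathbf E\Delta\ge\gamma/(72b^2)$. Lemma 12 and (2) then give

$$\mathcal R_n(\mathcal S_d,\gamma)\ge\frac{\gamma^2p_0}{144\,b^3s\,M}.$$

Finally, $M\le(8b+2)\,n^{1/(ab-1)}$. ■

## 5. Comparison with Coupled Formulations

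The two bounds in this section follow from standard arguments. We include them to show that the slow rate comes from decoupling.

**Proposition 14** *Let $\hat p$ minimize the empirical classification error among the classifiers whose regions belong to $\mathcal S$. For every $P\in\mathcal P(\mathcal S,\gamma)$, we have $\mathbf E\,\ell(\hat p)-\ell_B\le CV\ln n/n$, where $C$ depends only on $K$ and $\gamma$.*

**Proof** Let $Q_{cc'}=B_c\cap\{\hat p=c'\}\in\mathcal S^2$. Apply Lemma 7 with $\zeta=\gamma/4$. For some $\tau'=O(V\ln n/n)$, with probability at least $1-1/n$,

$$0\ge\sum_{c\ne c'}\big[P_n(X\in Q_{cc'},Y=c)-P_n(X\in Q_{cc'},Y=c')\big]\ge\frac\gamma2\,e(\hat p)-2K^2\tau'.$$

Now use (2). ■

One of the convex formulations analyzed by Zhang (2004) also escapes the lower bound. The constrained comparison method of Lee et al. (2004) uses

$$\Psi_c(\mathbf f)=\sum_{k\ne c}(1+f_k)_+,\qquad\sum_kf_k=0.$$

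Its loss is a sum of one term for each class, so the constraint is its only coupling.

Embed $x\in\mathbb N^d$ in $\ell^2$ as $h_x=(1,(1[x_j=v])_{j,v})$, so that $\|h_x\|^2=d+1$. Let $\hat{\mathbf f}$ minimize the empirical $\Psi$ risk over $f_k(x)=\langle w_k,h_x\rangle$, subject to $\|w_k\|\le2K$ and $\sum_kw_k=0$.

**Proposition 15** *For every $P\in\mathcal P(\mathcal S_d,\gamma)$, the rule $\hat p=\arg\max_k\hat f_k$ satisfies*

$$\mathbf E\,\ell(\hat p)-\ell_B\le4K^2\sqrt{(d+1)/n}.$$

**Proof** Fix an input, and let $q^*=\max_kq_k$ and $u_k=(1+f_k)_+$. The constraint gives $\sum_ku_k\ge K$, and $u_p\ge1$ for the predicted label $p$. So the conditional $\Psi$ risk satisfies

$$\sum_k(1-q_k)u_k\ge K(1-q^*)+(q^*-q_p).$$

The scores $f_k^*=K\,1[p_*=k]-1$ attain $K(1-q^*)$. They are feasible because $p_*$ is constant or tests a single equality. Hence the excess classification error is at most the excess $\Psi$ risk over $\mathbf f^*$.

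By symmetrization and the contraction inequality, the expected largest difference between true and empirical risk is at most $4K\sqrt{(d+1)/n}$ for each term $1[Y\ne k](1+f_k(X))_+$. Summing over $k$ completes the proof. ■

When $L\ge16$ and $d\ge8$, this kernel method therefore has a strictly better worst-case rate than every decoupled method.

## 6. Conclusion

Under a noise margin $\gamma$, the best rate exponent that decoupled methods can guarantee on all countable VC classes is asymptotic to $2K\gamma/(K-2)$ as $\gamma\to0$. No choice of loss, kernel or class-wise regularization in the decoupled formulations of Zhang (2004) can improve this leading term. It is attained by scores that take only $\lceil L\rceil+1$ values.

The results concern the dependence on $n$ for fixed $K$ and $\gamma$. The hard distributions depend on $n$, and the constant in Theorem 5 is very small when $L$ is large. The method of Section 3 uses the value of $\gamma$, and we make no claim about its running time. We have also not determined the exponent exactly. The two extra steps in each round, together with the $O(a)$ height reserved for intermediate functions, leave a gap of order $\sqrt L$ in the sample-size exponent. Whether a correction of this order is really present remains open.
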